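\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\newcommand{\bM}{\bm{M}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{S}}
\newcommand{\one}{\bm{1}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bh}{\bm{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title{Identification of maximum-volume NMF by trading scattering for purity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
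In nonnegative matrix factorization (NMF) of rank $K$, maximizing the volume of the basis matrix is known to identify the factors if that matrix satisfies the sufficiently scattered condition (SSC). This result makes no use of the nonnegativity of the coefficients. In this paper we prove a stronger theorem, in which the purity $\rho$ of the coefficient matrix compensates for a lack of scattering. Neither factor has to satisfy the SSC, and all coefficients may be positive. We relax the SSC as soon as $\rho>2/K$, which is the exact threshold for this relaxation. For $\rho>1/\sqrt2$, only a local version of the SSC is needed, at a level $\nu$ that does not depend on $K$. For small $\nu$ we determine the required purity to within $2\nu^3$. Finally, we give a necessary and sufficient condition, decidable by linear programming, for a basis matrix to be identifiable from some positive coefficient matrix.
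\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) is a standard way to unmix spectra, images, documents and compositional data \cite{lee,gillis}. In the noiseless setting, one observes $\bm X\in\Re_+^{I\times J}$ and looks for a representation
\begin{equation}\label{nmf}
\bm X=\bM\bH,\qquad \bM\in\Re_+^{I\times K},\quad \bH\in\Re_+^{K\times J}.
\end{equation}
We call $\bM$ the basis matrix and $\bH$ the coefficient matrix. We write $\cone(\bm A)$ and $\conv(\bm A)$ for the conic and convex hulls of the columns of a matrix $\bm A$.

In general \eqref{nmf} has many solutions, of the form $(\bM\bS,\bS^{-1}\bH)$. Minimum-volume-constrained NMF (MVC-NMF) selects the one with the smallest $\det(\bM^T\bM)$. It finds the ground truth when $\bH$ satisfies the sufficiently scattered condition (SSC) \cite{fu15,lin,fu18,leplat}, which forces $\bH$ to have many zeros. To treat highly mixed data, where these zeros are absent, Qi, Chen and van der Heijden \cite{qi,qiema} introduced maximum-volume-constrained NMF (MAV-NMF):
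\begin{equation}\label{mav}
\begin{split}
\max\quad&\det(\bM^T\bM)\\
\text{subject to}\quad&\bm X=\bM\bH,\quad \bM\ge0,\quad \bH\ge0,\quad \bH^T\one=\one.
\end{split}
\end{equation}
Theorem~1 of \cite{qi} states that \eqref{mav} identifies the factors if both have rank $K$ and $\bM^T$ satisfies the SSC.

This theorem has two limitations. First, its proof discards the constraint $\bH\ge0$. It must therefore exclude every larger basis, including bases whose convex hull misses the data. Any condition on $\bM$ alone has the same weakness. Second, the SSC is NP-hard to check \cite{huang,luce}.

In this paper, we prove an identifiability theorem for \eqref{mav} that uses both factors. Apart from its rank, the only property of $\bH$ that enters is its \emph{purity}
\[
\rho(\bH)=\min_k\max_j\bH(k,j).
\]
Thus $\rho(\bH)\ge\rho$ means that each basis vector makes up a fraction at least $\rho$ of some observation. The theorem contains Theorem~1 of \cite{qi}, and its requirement on $\bM$ weakens as the purity grows. As the purity tends to one, the requirement becomes a linear programming condition that is also necessary when $\bH$ is positive. We complement the theorem with counterexamples that show how little room is left in its constants.

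We note how this differs from earlier work. The volume-based theorems in \cite{fu15,lin,fu18,leplat,thanh} use slightly different versions of the SSC, but all require the cone of one factor to contain the same second-order cone. The expanded SSC used in \cite{barbarino} enlarges that cone to obtain robustness to noise, whereas we shrink it. Conditions on both factors appear in \cite{donoho,laurberg,huang,wang}. They give uniqueness of \eqref{nmf} itself, which never holds for a positive $\bH$. A necessary and sufficient scattering condition is given in \cite{dorrell}, for a different, norm-regularized criterion.

Section~\ref{S:unique} states the uniqueness theorem and its sharpness. Section~\ref{S:check} derives a linear programming test. Section~\ref{S:examples} gives examples, and Section~\ref{S:conclusion} concludes. The proofs are in the supplementary sections.

\section{Uniqueness theorem under localized scattering}\label{S:unique}

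Throughout, $K\ge3$, the ground truth matrices $\bM$ and $\bH$ are nonnegative of rank $K$, and $\bH^T\one=\one$. The coordinate vectors of $\Re^K$ are $\be_1,\dots,\be_K$.

\begin{definition}
MAV-NMF identifies $(\bM,\bH)$ if the optimal solutions of \eqref{mav} for $\bm X=\bM\bH$ are exactly the pairs $(\bM\bm\Gamma,\bm\Gamma^{-1}\bH)$, where $\bm\Gamma$ is a permutation matrix.
\end{definition}

Let
\[
\cA=\{\by\in\Re^K\mid\one^T\by=1\},\qquad \cB=\{\bu\in\cA\mid\|\bu\|_2\le1\}.
\]
For $\bu\in\cA$ we have $\|\one-\bu\|_2^2=K-2+\|\bu\|_2^2$. Hence the second-order cone $\mathbb C=\{\bm x\mid\one^T\bm x\ge\sqrt{K-1}\,\|\bm x\|_2\}$ of the SSC is generated by the vectors $\one-\bu$ with $\bu\in\cB$. We localize the SSC by keeping only some of these generators. For $\cU\subseteq\cB$, we say that $\bM^T$ satisfies the \emph{SSC on $\cU$} if:

(1) $\one-\bu\in\cone(\bM^T)$ for every $\bu\in\cU$;

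(2) if $\bM\by\ge0$ and $(\one-\bu)^T\by=0$ for some $\bu\in\cU$, then $\by$ is a nonnegative multiple of a coordinate vector.

\noindent For $\cU=\cB$ these are the conditions SSC1 and SSC2 of \cite{huang,qi}. They become weaker as $\cU$ shrinks. Let $n(\by)=\sum_k\max\{-y_k,0\}$ be the negative mass of $\by$. We use the sets
\[
\cU_\nu=\{\bu\in\cB\mid n(\bu)\le\nu\},\qquad
\cV_\tau=\{\bu\in\cB\mid \min_k u_k\ge-\tau\}.
\]
The set $\cU_\nu$ fills $\cB$ only when $\nu$ reaches order $\sqrt K$. For small $\nu$, it meets the boundary of $\cB$ only near the coordinate vectors. The set $\cV_\tau$ is a proper subset of $\cB$ exactly when $\tau<1-2/K$. Finally, put
\[
\cQ=\{\by\in\cA\mid\bM\by\ge0\},\qquad
\omega(\bM)=\max_{\by\in\cQ}\ \max_{i\ne k}\ (y_i+y_k-1)\ \ge0 .
\]

\begin{theorem}\label{main}
Let $\rho=\rho(\bH)$, and assume that one of the following holds.

(a) For some $\nu>0$, $\bM^T$ satisfies the SSC on $\cU_\nu$, and
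\begin{equation}\label{trade}
\frac1{1-\rho}\ \ge\ \frac1\nu+\frac2{1-\mu},\qquad \mu=\min\{\nu,\omega(\bM)\}.
\end{equation}
Here $1/0=\infty$, and the SSC on $\cU_\nu$ always implies $\mu<\sqrt2-1$.

(b) $\bM^T$ satisfies the SSC on $\cV_\tau$, where
\[
\tau=\frac{(K-1)\sqrt{1-a^2}-1}{K},\qquad a=\max\Big\{\rho-\frac2K,\,0\Big\}.
\]
Then MAV-NMF identifies $(\bM,\bH)$.
\end{theorem}
\noindent The proof is in Supplementary~A, which also treats the normalizations $\bM^T\one=\one$ and $\bH\one=\one$.

The full SSC implies (b) for every $\bH$, so Theorem~\ref{main} contains the theorem of \cite{qi}. Condition (b) uses a proper subset of $\cB$ as soon as $\rho>2/K$, that is, as soon as each basis vector exceeds twice its equal share in some observation.

Condition (a) gives a much larger relaxation for purer data. The last term of \eqref{trade} is below $2+\sqrt2$. Hence, for every $\rho>1/\sqrt2$, the SSC is needed only on a set $\cU_\nu$ with $\nu$ independent of $K$. Since $\mu\le\nu$, for $\nu<1$ inequality \eqref{trade} also follows from
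\begin{equation}\label{simple}
\rho\ \ge\ \frac{1+\nu^2}{1+\nu}.
\end{equation}

To state the sharpness of these conditions, we call $(\bM,\bH)$ a \emph{counterexample of purity $\rho$} if $\bH$ is entrywise positive, $\rho(\bH)\ge\rho$, and $(\bM,\bH)$ is not optimal for \eqref{mav}.

\begin{theorem}\label{sharp}
Let $0<\rho<1$, $\nu>0$ and $\tau\ge0$.

(a) If $1/(1-\rho)<1/\nu+2$, then for some $K$ there is a counterexample of purity $\rho$ in which $\bM^T$ satisfies the SSC on $\cU_\nu$. It can be chosen with $\omega(\bM)$ arbitrarily small.

(b) If $\tau<(1-\rho)/\sqrt{\rho^2+(1-\rho)^2}$, then for all large $K$ there is a counterexample of purity $\rho$ in which $\bM^T$ satisfies the SSC on $\cV_\tau$.

(c) If $K\ge3$ and $\tau<1-2/K$, then there is a counterexample of purity $2/K$ in which $\bM^T$ satisfies the SSC on $\cV_\tau$.
\end{theorem}
\noindent The proof is in Supplementary~B.

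By Theorem~\ref{sharp}(a), inequality \eqref{trade} is best possible for every $\nu$ in the limit $\omega(\bM)\to0$. With no restriction on $K$ or $\omega(\bM)$, and for $\nu<1$, the smallest sufficient purity lies between $(1+\nu)/(1+2\nu)$ and the bound \eqref{simple}. These differ by less than $2\nu^3$; see Table~\ref{T:bounds}. Part (c) shows that the threshold $2/K$ in Theorem~\ref{main}(b) is exact for every $K$. As $K\to\infty$, the sufficient value of $\tau$ tends to $\sqrt{1-\rho^2}$. Both this value and the lower bound in part (b) equal $1-\rho^2/2+O(\rho^3)$ for small $\rho$.

\begin{table}[h]
\centering
\caption{Purity needed for all $K$ under the SSC on $\cU_\nu$ (rounded).}\label{T:bounds}
\begin{tabular}{l|cccccc}
\hline
$\nu$&0.05&0.1&0.2&0.4&1&$\to\infty$\\
\hline
Sufficient (Theorem~\ref{main})&0.9548&0.9182&0.8667&0.8286&0.7735&0.7071\\
Necessary (Theorem~\ref{sharp})&0.9545&0.9167&0.8571&0.7778&0.6667&0.5000\\
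\hline
\end{tabular}
\end{table}

\section{A linear programming approach for checking identifiability}\label{S:check}

For distinct indices $i,j,k$, consider the linear program
\begin{equation}\label{lp}
\max_{\nu,\bm z}\ \nu\qquad\text{subject to}\qquad \bM^T\bm z=\one-\be_k-\nu(\be_j-\be_i),\quad\bm z\ge0.
\end{equation}
Its value is at most $1$, and is taken to be $-\infty$ if it is infeasible. Let $\nu(\bM)$ be the smallest value over all triples. Feasibility at $\nu=0$ is a known necessary condition for the SSC \cite{gillis,luce}, and $\nu(\bM)>0$ is its strict form; compare \cite[Section~4.2.3.6]{gillis}. The next theorem gives this condition an exact meaning for MAV-NMF.

\begin{theorem}\label{iff}
The following are equivalent.

(1) $\nu(\bM)>0$.

(2) There is $\rho_0<1$ such that MAV-NMF identifies $(\bM,\bH)$ whenever $\rho(\bH)\ge\rho_0$.

(3) MAV-NMF identifies $(\bM,\bH)$ for at least one entrywise positive $\bH$.

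\noindent In this case $\bM^T$ satisfies the SSC on $\cU_\nu$ for all $0<\nu<\nu(\bM)$.
\end{theorem}
\noindent The proof is in Supplementary~C.

Theorem~\ref{iff} settles large-sample identifiability. Suppose that the columns of $\bH$ are drawn independently from a positive density on the unit simplex, for instance any Dirichlet distribution. Almost surely, $\bH$ is positive, it has rank $K$ for $J\ge K$, and its purity tends to one. Hence, if $\nu(\bM)>0$, MAV-NMF almost surely identifies the factors exactly for all large $J$. Otherwise it almost surely fails for every $J\ge K$.

Theorems~\ref{main} and~\ref{iff} also give the test in Algorithm~\ref{alg}. It solves $O(K^3)$ linear programs and so runs in polynomial time on rational input. It is correct because a strict inequality in \eqref{trade} persists when $\nu$ is slightly decreased.

\begin{algorithm}[h]
\caption{Certifying identifiability for MAV-NMF.}\label{alg}
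\KwIn{$\bM$ and $\bH$.}
\KwOut{``identified'', ``not identified'' or ``undecided''.}
Compute $\nu(\bM)$ from \eqref{lp}.

\If{$\nu(\bM)>0$}{
Compute $\omega(\bM)$, using one linear program for each pair $i\neq k$.

Return ``identified'' if \eqref{trade} holds strictly with $\nu=\nu(\bM)$ and $\rho=\rho(\bH)$.}
Return ``not identified'' if $\nu(\bM)\le0$ and $\bH>0$, and ``undecided'' otherwise.
\end{algorithm}

\section{Examples}\label{S:examples}

\subsection{Dense basis vectors: No condition on the basis alone suffices}

Fix $2\le m\le K/2$, and let the rows of $\bM$ be all $0/1$ vectors with exactly $m$ zeros. These are the vertices of $\{\bm x\in[0,1]^K\mid\one^T\bm x=K-m\}$, so
\begin{equation}\label{hyper}
\cone(\bM^T)=\{\bm x\ge0\mid (K-m)x_l\le\one^T\bm x\text{ for all }l\}.
\end{equation}
The matrix $\bS=(\one\one^T-(K-m)\bm I)/m$ has unit column sums, and
\[
\bM\bS\ge0,\qquad|\det\bS|=\Big(\frac{K-m}m\Big)^{K-1}\ge1,\qquad
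\bS^{-1}\bH=\frac{\one\one^T-m\bH}{K-m}.
\]
Thus MAV-NMF fails whenever all entries of $\bH$ are at most $1/m$. No theorem that assumes only full rank of $\bH$ can cover this $\bM$.

On the other hand, \eqref{hyper} gives $\nu(\bM)=(m-1)/(K-m)$. It also gives $\omega(\bM)=0$, because the cone contains $\one-\be_i-\be_k$ for all $i\ne k$. Algorithm~\ref{alg} therefore certifies every $\bH$ with
\[
\rho(\bH)>\frac{K-1}{K+m-2}.
\]
For $K=20$ and $m=5$, purity $0.83$ suffices, although the nonnegative basis $\bM\bS$ has $3^{19}$ times the volume of $\bM$.

\subsection{Highly mixed data: An exact threshold}

Now let $m=K/2$. By \eqref{hyper}, the cone $\{\by\mid\bM\by\ge0\}$ is generated by the vectors $\be_l$ and $\frac2K\one-\be_l$. Let $\tau<1-2/K$ and $\bu\in\cV_\tau$. Then
\[
(\one-\bu)^T\Big(\frac2K\one-\be_l\Big)\ge1-\frac2K-\tau>0,
\]
and $(\one-\bu)^T\be_l\ge0$ with equality only for $\bu=\be_l$. So $\bM^T$ satisfies the SSC on $\cV_\tau$. By Theorem~\ref{main}(b), MAV-NMF identifies $(\bM,\bH)$ whenever $\rho(\bH)>2/K$. As shown above, it fails whenever no entry of $\bH$ exceeds $2/K$.

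\section{Conclusion}\label{S:conclusion}

This paper shows that the nonnegativity of the coefficients helps MAV-NMF even when no coefficient is zero. The resulting theorem leads from the SSC, for arbitrary data, to a necessary condition that can be checked by linear programming, for sufficiently pure data. The results concern global optima in the noiseless setting. The trade-off is sharp in the regimes described after Theorem~\ref{sharp}, but we have not determined it exactly in between. In particular, the purity at which a level $\nu$ independent of $K$ first becomes sufficient is only located in $[1/2,1/\sqrt2]$.

\begin{thebibliography}{99}
\bibitem{lee} D.~D. Lee and H.~S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature}, 401, 1999.
\bibitem{gillis} N.~Gillis. \emph{Nonnegative Matrix Factorization}. SIAM, 2020.
\bibitem{fu15} X.~Fu, W.-K. Ma, K.~Huang, and N.~D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.}, 63(9), 2015.
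\bibitem{lin} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.}, 53(10), 2015.
\bibitem{fu18} X.~Fu, K.~Huang, and N.~D. Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Process. Lett.}, 25(3), 2018.
\bibitem{leplat} V.~Leplat, N.~Gillis, and A.~M.~S. Ang. Blind audio source separation with minimum-volume beta-divergence NMF. \emph{IEEE Trans. Signal Process.}, 68, 2020.
\bibitem{qi} Q.~Qi, Z.~Chen, and P.~G.~M. van der Heijden. Identification of NMF by choosing maximum-volume basis vectors. arXiv:2603.24227, 2026.
\bibitem{qiema} Q.~Qi, Z.~Chen, and P.~G.~M. van der Heijden. Unmixing highly mixed grain size distribution data via maximum volume constrained end member analysis. arXiv:2601.00154, 2026.
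\bibitem{huang} K.~Huang, N.~D. Sidiropoulos, and A.~Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.}, 62(1), 2014.
\bibitem{luce} N.~Gillis and R.~Luce. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019, 2024.
\bibitem{thanh} O.~Vu Thanh and N.~Gillis. Maximum-volume nonnegative matrix factorization. arXiv:2602.04795, 2026.
\bibitem{barbarino} G.~Barbarino, N.~Gillis, and S.~Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
\bibitem{donoho} D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In \emph{Advances in Neural Information Processing Systems}, 2003.
\bibitem{laurberg} H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and S.~H. Jensen. Theorems on positive data: On the uniqueness of NMF. \emph{Computational Intelligence and Neuroscience}, 2008.
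\bibitem{wang} H.~Wang and M.~Yuan. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
\bibitem{dorrell} W.~Dorrell, P.~E. Latham, and J.~Whittington. Convex efficient coding. arXiv:2601.10482, 2026.
\bibitem{berman} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}

\section*{Supplementary A: Proof of Theorem 1}

The reduction in Step~1 and the use of Hadamard's inequality in Step~2 come from \cite{fu15,fu18,qi}. Steps~3--6 prove (a); the comparison in Step~5 is the usual one for M-matrices \cite{berman}. Steps~7--10 prove (b). We write $\bc=\one/K$. Interiors and boundaries are relative to $\cA$.

\medskip
Step 1: Since $\bm X$ has rank $K$, every feasible pair of \eqref{mav} has the form $(\bM\bS,\bS^{-1}\bH)$ with $\bS$ invertible. As $\bH$ has full row rank, the constraint $\one^T\bS^{-1}\bH=\one^T=\one^T\bH$ is equivalent to $\one^T\bS=\one^T$. Thus the pair is feasible exactly when the columns $\bs_1,\dots,\bs_K$ of $\bS$ lie in $\cQ$ and $\conv(\bH)\subseteq\conv(\bS)$. In particular, each row of $\bS$ then has an entry at least $\rho$.

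The objective value is $\det(\bS)^2\det(\bM^T\bM)$. We therefore fix a feasible $\bS$ with $|\det\bS|\ge1$, and must show that it is a permutation matrix. The SSC on $\cU$ gives
\begin{equation}\label{dual}
\bu^T\by\le1\quad(\bu\in\cU,\ \by\in\cQ),\qquad\text{with equality only if }\by\in\{\be_1,\dots,\be_K\}.
\end{equation}

Step 2: Suppose that $\bM^T$ satisfies the SSC on $\cU_\nu$ and that $n(\bs_k)\le\nu$ for all $k$. We show that $\bS$ is a permutation matrix. If $\|\bs_k\|_2\ge1$, choose $\lambda\in(0,1]$ such that $\bu=\bc+\lambda(\bs_k-\bc)$ has norm one. By convexity of $n$ we have $\bu\in\cU_\nu$, and
\[
\bu^T\bs_k=\frac1K+\lambda\|\bs_k-\bc\|_2^2\ \ge\ \frac1K+\lambda^2\|\bs_k-\bc\|_2^2=1.
\]
By \eqref{dual}, $\bs_k$ is a coordinate vector. So each column is either a coordinate vector or has norm below one. Hadamard's inequality $1\le|\det\bS|\le\prod_k\|\bs_k\|_2$ excludes the second case, and the claim follows.

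\medskip
Step 3: Assume (a), and write $\omega=\omega(\bM)$. Taking $\bu=\be_k$ in \eqref{dual} gives $y_k\le1$ on $\cQ$, so $\cQ$ is compact. We claim that $\mu<\sqrt2-1$ and that
\begin{equation}\label{cases}
\text{either}\quad\omega\le\nu\qquad\text{or}\qquad\nu<\omega<\frac{1-\nu}{1+\nu}.
\end{equation}
This is clear if $\omega=0$. Otherwise take $\by\in\cQ$ and $i\ne k$ with $y_i+y_k=1+\omega$; this $\by$ is not a coordinate vector. For $b,x\ge0$ put
\[
\bu(b)=\frac{1+b}2(\be_i+\be_k)-\frac b{K-2}\sum_{l\ne i,k}\be_l,\qquad
F(b,x)=\frac{(1+b)(1+x)}2+\frac{bx}{K-2}.
\]
Then $n(\bu(b))=b$, $\|\bu(b)\|_2^2=F(b,b)$ and $\bu(b)^T\by=F(b,\omega)$. Let $b_0\in(0,\sqrt2-1)$ solve $F(b_0,b_0)=1$. If $\nu\ge b_0$, then \eqref{dual} gives $F(b_0,\omega)<1$, so $\omega<b_0\le\nu$. If $\nu<b_0$, it gives $F(\nu,\omega)<1$, so $(1+\nu)(1+\omega)<2$. This proves the claim.

Define $\epsilon$ by $1/\epsilon=1/\nu+2/(1-\mu)$, so that $\rho\ge1-\epsilon$. The function $\phi(x)=1/x+2/(1-x)$ is strictly convex on $(0,1)$. In the second case of \eqref{cases} we have $\mu=\nu$ and $\phi(\nu)=\phi(\frac{1-\nu}{1+\nu})=1/\epsilon$. Hence
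\begin{equation}\label{gap}
\phi(x)<1/\epsilon\qquad\text{whenever }\mu<x\le\omega;
\end{equation}
in the first case $\mu=\omega$ and there is no such $x$. In both cases $2/(1-\omega)<1/\epsilon$, that is, $1+\omega<2(1-\epsilon)$.

\medskip
Step 4: By the last inequality, no column of $\bS$ has two entries at least $1-\epsilon$. Every row has such an entry. After permuting the columns, we may thus assume $1-\epsilon\le S_{kk}\le1$ for all $k$.

Choose a column $\bh_k$ of $\bH$ whose $k$th entry is at least $1-\epsilon$. Write $\bh_k=\sum_iP_{ik}\bs_i$, with $P_{ik}\ge0$ and $\sum_iP_{ik}=1$. Put
\[
x=\max\Big\{0,\ \max_{i\ne k}(S_{ii}+S_{ki}-1)\Big\}\le\omega,\qquad
\beta=\frac{1+x}2<1-\epsilon,\qquad w_k=S_{kk}-\beta .
\]
Then $0<w_k\le1-\beta$, and $S_{ki}-\beta\le-w_i$ for $i\ne k$. Subtracting $\beta$ from the $k$th entry of $\bh_k$ gives
\begin{equation}\label{A}
P_{kk}w_k-\sum_{i\ne k}P_{ik}w_i\ \ge\ 1-\epsilon-\beta>0 .
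\end{equation}

Step 5: Let $N_k=n(\bs_k)$ and $N=\max_kN_k$. The positive entries of $\bs_i$ sum to $1+N_i$. Add the entries of $\bh_k\ge0$ over the index $k$ and the indices at which $\bs_k$ is negative. This gives
\[
1-\epsilon\le P_{kk}(1-N_k)+\sum_{i\ne k}P_{ik}(1+N_i),
\]
or equivalently
\begin{equation}\label{B}
P_{kk}N_k-\sum_{i\ne k}P_{ik}N_i\le\epsilon .
\end{equation}
Let $\lambda=\max_iN_i/w_i$, attained at $k$. For this $k$, \eqref{A} and \eqref{B} yield $\lambda(1-\epsilon-\beta)\le\epsilon$. Therefore
\begin{equation}\label{C}
N\le\lambda(1-\beta)\le\frac{\epsilon(1-\beta)}{1-\beta-\epsilon}.
\end{equation}

Step 6: If $N=0$, Step~2 applies. Otherwise \eqref{C} reads
\begin{equation}\label{D}
\frac1N+\frac2{1-x}\ge\frac1\epsilon .
\end{equation}
Any two entries of a column sum to at most $1+N$, so $x\le N$. If $x>\mu$, then \eqref{D} gives $\phi(x)\ge1/\epsilon$, contrary to \eqref{gap}. Thus $x\le\mu$, and \eqref{D} gives $1/N\ge1/\epsilon-2/(1-\mu)=1/\nu$. Now Step~2 proves (a).

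\medskip
Step 7: Assume (b). If $a=0$, then $\cV_\tau=\cB$, and Step~2 applies with $\nu$ large. So let $0<a\le1-2/K$, and put $t=(1-a^2)^{-1/2}$. Note that
\begin{equation}\label{tbound}
t\le1+\frac a{1-a}<1+Ka .
\end{equation}
Regard $\cA$ as a Euclidean space with origin $\bc$ and inner product
\[
\langle\bu,\by\rangle=\frac K{K-1}(\bu-\bc)^T(\by-\bc)=\frac{K\bu^T\by-1}{K-1}.
\]
Its unit ball is $\cB$, the $\be_j$ are unit vectors, and $\langle\be_i,\be_j\rangle=-1/(K-1)$ for $i\ne j$. Define
\[
\bm f_j=\bc-t(\be_j-\bc),\qquad\cL=\conv\big(\cB\cup\{\bm f_1,\dots,\bm f_K\}\big).
\]
The inequality $\langle\bu,\bm f_j\rangle\le1$ is equivalent to $u_j\ge-\tau$. Hence $\cV_\tau$ is the polar of $\cL$. By \eqref{dual} and the separation theorem, every point of $\cQ$ other than a coordinate vector is interior to $\cL$.

\medskip
Step 8: We show that every $\by\in\cL$ with an entry $y_j\ge\rho$ lies in $\cB$. The assumption means $\langle\by,\be_j\rangle\ge\gamma$, where $\gamma=(1+Ka)/(K-1)$. Suppose that $\by\notin\cB$. Moving $\by$ away from $\bc$, we may assume that it is on the boundary of $\cL$. Take $\bu\in\cV_\tau$ with $\langle\bu,\by\rangle=1$. Then $\by$ is a convex combination of those $\bm f_i$ with $\langle\bu,\bm f_i\rangle=1$ and, if $\bu$ is a unit vector, of $\bu$ itself. At least one $\bm f_i$ occurs, since $\by\notin\cB$.

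By \eqref{tbound}, $\langle\bm f_i,\be_j\rangle\le t/(K-1)<\gamma$ for all $i$. If $\bu$ is a unit vector and $\langle\bu,\bm f_i\rangle=1$, then $\langle\bu,\be_i\rangle=-1/t$, and the component of $\bu$ orthogonal to $\be_i$ has length $a$. In that case
\[
\langle\bu,\be_j\rangle\le\frac1{t(K-1)}+a<\gamma .
\]
Thus $\langle\by,\be_j\rangle<\gamma$, a contradiction.

\medskip
Step 9: We show that $|\det\bm T|\le1$ for every $K\times K$ matrix $\bm T$ whose columns lie in $\cL$ and whose rows each have an entry at least $\rho$.

By Step~8, these entries occur in columns that lie in $\cB$. Keep those columns fixed. Since $|\det|$ is convex in each column, we may replace the other columns, one at a time, by extreme points of $\cL$ without decreasing $|\det\bm T|$. Unless the determinant is zero, $\bm T$ now consists of distinct columns $\bm f_j$, $j\in D$, and of $m=K-|D|\ge1$ columns in $\cB$.

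Put $\bm R=2\bc\one^T-\bm I$ and $\bm G=t^{-1}\bm I+(1-t^{-1})\bc\one^T$. Then $\bm R$ is orthogonal and preserves $\cA$, $\det\bm G=t^{1-K}$, and $\bm G\bm R\bm f_j=\be_j$. Hence $|\det\bm T|=t^{K-1}|\det\bm Y|$, where $\bm Y$ is obtained from $\bm G\bm R\bm T$ by deleting the columns $\bm G\bm R\bm f_j$ and the rows $j$, for $j\in D$. Let $\bm Z$ be obtained from $\bm Y$ by multiplying by $t$ the component of each column orthogonal to $\one\in\Re^m$. Then
\begin{equation}\label{detT}
|\det\bm T|=t^{|D|}\,|\det\bm Z| .
\end{equation}

Let $\bs\in\cB$ be a column of $\bm T$, and let $\bm q$ be the corresponding column of $\bm Z$. Put $\bm z=\bm R\bs$ and $\sigma=\sum_{j\notin D}z_j$. The vectors $\bm q$ and $(z_j)_{j\notin D}$ have the same component orthogonal to $\one$, and $\one^T\bm q=t^{-1}\sigma+(1-t^{-1})m/K$. Therefore
\[
\frac{(\one^T\bm q)^2}m\le\max\Big\{\frac{\sigma^2}m,\frac1K\Big\}\le\frac{\sigma^2}m+\sum_{j\in D}\max\{z_j,0\}^2 .
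\]
The second inequality holds because the vector with entries $\max\{z_j,0\}$ on $D$ and $\sigma/m$ elsewhere has sum at least one, and hence squared norm at least $1/K$. Since $\|\bm z\|_2\le1$, we obtain
\[
\|\bm q\|_2^2=\sum_{j\notin D}z_j^2-\frac{\sigma^2}m+\frac{(\one^T\bm q)^2}m\le1-\sum_{j\in D}\min\{z_j,0\}^2 .
\]
Let $r(\bs)$ be the number of $j\in D$ at which the entry of $\bs$ is at least $\rho$. For these $j$ we have $z_j\le2/K-\rho=-a$. By Bernoulli's inequality,
\[
\|\bm q\|_2^2\le1-r(\bs)a^2\le t^{-2r(\bs)} .
\]
The numbers $r(\bs)$ sum to at least $|D|$. Hadamard's inequality and \eqref{detT} now give $|\det\bm T|\le1$.

\medskip
Step 10: Suppose that some column $\bs_k$ of $\bS$ is not a coordinate vector. By Step~7 it is interior to $\cL$. Replace it by $\bs_k+\delta(\bs_k-\bs_i)$, with $i\ne k$ and $\delta>0$ small. All columns remain in $\cL$. Their convex hull grows, so each row still has an entry at least $\rho$. The determinant is multiplied by $1+\delta$, which contradicts Step~9. Thus $\bS$ is a permutation matrix, and (b) is proved.\qed

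\medskip
The theorem also holds for the other two normalizations, with the purity computed after scaling the nonzero columns of $\bH$ to sum to one. The constraint $\bM^T\one=\one$ gives $\one^T\bS=\one^T$ directly, so the proof is unchanged.

The constraint $\bH\one=\one$ gives $\bS\one=\one$, so the column sums $\sigma_k$ of $\bS$ add up to $K$. Both $\cU_\nu$ and $\cV_\tau$ contain $\bc$ in their interior. Hence $\one$ is an interior point of $\cone(\bM^T)$ in $\Re^K$, and $\sigma_k>0$. The proof above applies to the matrix $\hat{\bS}$ with columns $\bs_k/\sigma_k$. By the arithmetic--geometric mean inequality, $|\det\bS|=|\det\hat{\bS}|\prod_k\sigma_k\le1$. Equality requires that $\hat{\bS}$ be a permutation matrix and that all $\sigma_k=1$.

\section*{Supplementary B: Proof of Theorem 2}

Let $\cU$ stand for $\cU_\nu$ or $\cV_\tau$, and let $\Delta=\conv(\bm I)$ be the unit simplex.

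\medskip
Step 1: It suffices to find a matrix $\bS$ with columns in $\cA$ such that:

(i) $|\det\bS|>1$;

(ii) each column $\bs$ is a coordinate vector or satisfies $\bu^T\bs<1$ for all $\bu\in\cU$;

(iii) for each $k$, some point $\bh_k$ interior to both $\Delta$ and $\conv(\bS)$ has $k$th entry at least $\rho$.

\noindent Indeed, let the rows of $\bM$ be the inner facet normals of the pointed cone $\cone([\bm I,\bS])$. Then $\bM\ge0$ has rank $K$, $\{\by\mid\bM\by\ge0\}=\cone([\bm I,\bS])$, and $\cQ=\conv([\bm I,\bS])$. For $\bu\in\cU$, the functional $(\one-\bu)^T\by$ is positive on all generators of this cone, except that it vanishes at $\be_k$ when $\bu=\be_k$. By Farkas' lemma, $\bM^T$ satisfies the SSC on $\cU$. Let the columns of $\bH$ be the $\bh_k$ together with $K$ affinely independent points of $\cA$ near $\bh_1$. Then $(\bM\bS,\bS^{-1}\bH)$ is feasible and has a larger volume than $(\bM,\bH)$.

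\medskip
Step 2: For (a), the assumption is $\rho<(1+\nu)/(1+2\nu)$. Choose $r$ with $\max\{\rho,1/2\}<r<(1+\nu)/(1+2\nu)$. Put $\kappa=(1-r)/r\in(0,1)$, so that $\kappa/(1-\kappa)>\nu$.

Let $K=3^d$, and index the coordinates by $\mathbb Z_3^d$. Let $\bm W$ be the average of the $d$ permutation matrices that add $1$ to one component of the index. It is doubly stochastic and commutes with $\bm W^T$. Hence
\[
\bm O=(\bm I+\kappa\bm W^T)(\bm I+\kappa\bm W)^{-1}
\]
is orthogonal, with $\bm O\one=\bm O^T\one=\one$. The matrix $\bH_0=r\bm I+(1-r)\bm W^T$ satisfies $\bH_0=\bm O\bH_0^T$. Its columns therefore lie in $\Delta\cap\conv(\bm O)$.

The column of $\bm O$ with index $0$ is
\[
\bm o_0=\sum_{l\ge0}(-\kappa)^l\big(\bm W^l\be_0+\kappa\bm W^T\bm W^l\be_0\big).
\]
Fix $l$ and let $d\to\infty$. The probability vector $\bm W^l\be_0$ puts mass $1-o(1)$ on the indices with $l$ components equal to $1$ and the rest zero. Likewise, $\bm W^T\bm W^l\be_0$ puts mass $1-o(1)$ on the indices with $l$ components equal to $1$, one equal to $-1$, and the rest zero. All these sets are disjoint, and the series converges in $\ell_1$ uniformly in $d$. Thus $\|\bm o_0\|_1\to(1+\kappa)/(1-\kappa)$, and
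\[
n(\bm o_0)=\tfrac12(\|\bm o_0\|_1-1)\longrightarrow\frac\kappa{1-\kappa}>\nu .
\]

Step 3: Fix $d$ so large that $\bm o_0\notin\cU_\nu$. Since $\|\bm o_0\|_2=1$ and $\cU_\nu$ is compact, $\max_{\bu\in\cU_\nu}\bu^T\bm o_0<1$. Denote the other columns of $\bm O$ by $\bm o_k$, and put
\[
\bs_0=\bc+(1+\delta)(\bm o_0-\bc),\qquad\bs_k=\bc+(1-\delta^2)(\bm o_k-\bc)\quad(k\ne0).
\]
Then $|\det\bS|=1+(1-1/K)\delta+O(\delta^2)$, and $\|\bs_k\|_2<1$ for $k\ne0$. So (i) and (ii) hold for small $\delta>0$. Move each column of $\bH_0$ slightly towards $\bc$, keeping its diagonal entry above $\rho$. The resulting points are interior to $\Delta$ and to $\conv(\bm O)$, so (iii) also holds for small $\delta$.

Finally, $\bm O-\bm I=\kappa(\bm W^T-\bm W)(\bm I+\kappa\bm W)^{-1}$ has entries of absolute value at most $\kappa/(d(1-\kappa))$. Since $\cQ=\conv([\bm I,\bS])$, taking $d$ large and then $\delta$ small makes $\omega(\bM)$ arbitrarily small. This proves (a).

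\medskip
Step 4: For (b), choose $\theta\in(0,\pi/2)$ such that $\sin\theta>\tau$ and $r=\cos\theta/(\cos\theta+\sin\theta)>\rho$. In $\Re^2$, put
\[
\bm p=(1-\delta^2)(\cos\theta,\sin\theta),\qquad\bm q=(1+\delta)(-\sin\theta,\cos\theta).
\]
The triangle with vertices $(0,0)$, $(r,1-r)$, $(0,r)$ lies in $\conv\{(0,0),(1,0),(0,1)\}$. For $\delta=0$ it also lies in $\conv\{\bm0,\bm p,\bm q\}$, because
\[
(r,1-r)=\frac{\bm p}{\cos\theta+\sin\theta},\qquad(0,r)=r\sin\theta\,\bm p+r\cos\theta\,\bm q,
\]
and the last two weights sum to $\cos\theta$. For $k=1,2$, choose an interior point $\bm b_k$ of this triangle whose $k$th entry exceeds $\rho$.

The compact set $\mathcal D=\{\bm v\in\Re^2\mid\|\bm v\|_2\le1,\ v_1\ge-\tau\}$ does not contain $(-\sin\theta,\cos\theta)$. We can therefore fix $\delta>0$, independent of $K$, with three properties: $\bm v^T\bm p<1$ and $\bm v^T\bm q<1$ on $\mathcal D$; the points $\bm b_1,\bm b_2$ are interior to $\conv\{\bm0,\bm p,\bm q\}$; and $(1-\delta^2)(1+\delta)>1$.

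Let $\bm g$ be the average of $\be_3,\dots,\be_K$, and let $\Phi(\bm v)=v_1\be_1+v_2\be_2+(1-v_1-v_2)\bm g$. Take
\[
\bS=[\Phi(\bm p),\Phi(\bm q),\be_3,\dots,\be_K].
\]
Its determinant is $(1-\delta^2)(1+\delta)$, which gives (i). For $\bu\in\cV_\tau$ we have $(u_1,u_2)\in\mathcal D$ and $|\bu^T\bm g|\le(K-2)^{-1/2}$, which gives (ii) for large $K$. For (iii), take $\bh_k=\Phi(\bm b_k)$ for $k=1,2$, and $\bh_k=\rho\be_k+(1-\rho)\bh_1$ for $k\ge3$.

\medskip
Step 5: For (c), take $\bs_k=\bc-(1+\delta)(\be_k-\bc)$. Then $|\det\bS|=(1+\delta)^{K-1}>1$. For $\bu\in\cV_\tau$ and small $\delta>0$,
\[
\bu^T\bs_k\le\frac{2+\delta}K+(1+\delta)\tau<1 .
\]
The point $\bh_k=\bc+(\be_k-\bc)/(K-1)$ is positive and has $k$th entry $2/K$. It is the average of the points $2\bc-\be_j$, $j\ne k$, which are interior to $\conv(\bS)$. Thus (i)--(iii) hold with $\rho=2/K$.\qed

\section*{Supplementary C: Proof of Theorem 3}

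Step 1: Assume (1), and let $0<\nu<\nu_0=\nu(\bM)$. For each triple, the feasible values in \eqref{lp} form an interval. This interval contains a number at least $\nu_0$. By exchanging $i$ and $j$, it also contains a number at most $-\nu_0$. Hence it contains $\nu_0$.

Let $\bM\by\ge0$. Choose distinct $k,j,i$ such that $y_k\ge y_j$ are the two largest entries of $\by$ and $y_i$ is the smallest. Feasibility of $\nu_0$ gives
\begin{equation}\label{c1}
y_k+\nu_0(y_j-y_i)\le\one^T\by .
\end{equation}
For $\bu\in\cU_\nu$ we have $u_k\le1$, and so
\begin{equation}\label{c2}
\bu^T\by=y_j+\sum_lu_l(y_l-y_j)\le y_k+\nu(y_j-y_i).
\end{equation}
Thus $(\one-\bu)^T\by\ge(\nu_0-\nu)(y_j-y_i)\ge0$, and Farkas' lemma gives $\one-\bu\in\cone(\bM^T)$.

If $(\one-\bu)^T\by=0$, then $y_j=y_i$, and \eqref{c1} and \eqref{c2} give $y_k=\one^T\by$. The entries other than $y_k$ are then equal and sum to zero. So $\by=y_k\be_k$ with $y_k\ge0$. This proves the SSC on $\cU_\nu$, and Theorem~\ref{main}(a) gives (2).

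\medskip
Step 2: Statement (2) implies (3), by taking $\bH=(1-\delta)\bm I+\delta\bc\one^T$ with $\delta>0$ small.

\medskip
Step 3: Assume (3), and fix $k$. Suppose that $\bM\by\ge0$ and $(\one-\be_k)^T\by\le0$. Put $\bm v=\by-(\one^T\by)\be_k$, so that $\one^T\bm v=0$ and $v_k\ge0$. Consider $\bS=\bm I+\delta\bm v\be_k^T$, whose $k$th column is $(1-\delta\one^T\by)\be_k+\delta\by$. For small $\delta>0$ we have $\bM\bS\ge0$, and $\bS^{-1}\bH\ge0$ because $\bH$ is positive. Moreover, $\one^T\bS=\one^T$ and $\det\bS=1+\delta v_k\ge1$. By (3), $\bS$ is a permutation matrix for all small $\delta$, so $\bm v=\bm0$.

Consequently, each of the finitely many generators $\by$ of $\{\by\mid\bM\by\ge0\}$ is either a multiple of $\be_k$ or satisfies $(\one-\be_k)^T\by>0$. For small $\nu>0$ and all $i,j\ne k$, the vector $\one-\be_k-\nu(\be_j-\be_i)$ therefore has a nonnegative inner product with every generator. By Farkas' lemma it lies in $\cone(\bM^T)$. This holds for each $k$, so $\nu(\bM)>0$.\qed

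\end{document}
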